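# Regularized Exponentially Tilted Empirical Likelihood with Many Small Areas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Bayesian small area models can be fitted with an empirical likelihood that pools two moment conditions over all areas. We study the resulting posterior as the number $n$ of areas grows, and find that methods which agree in fixed dimension fail in different ways. With regularized exponentially tilted empirical likelihood, one area mean moves a distance of order $n^{3/8}(\log n)^{-1/8}$. This inflates the regularization enough that the remaining areas ignore their direct estimates. Ordinary empirical likelihood acts as a Cauchy likelihood. For normal data, its variance component collapses to zero if and only if the true value is at most the sampling variance, and its credible intervals then have limiting coverage zero. Raising the pseudo-likelihood to a growing power restores the Fay–Herriot posterior, and the critical power for the regularized method is $n^{1/2}$. The theory also accounts for the interval lengths reported in an analysis of median incomes.

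**Keywords:** Condensation; Fay–Herriot model; incidental parameters; large deviations; power posterior.

## 1 Introduction

Empirical likelihood (EL) (Owen, 1988) and exponentially tilted empirical likelihood (ETEL) (Schennach, 2005) let a Bayesian analysis proceed from moment conditions alone. For a parameter of fixed dimension, their posteriors are asymptotically normal with the correct variance (Zhong and Ghosh, 2016; Chib et al., 2018). Both vanish when a convex hull constraint fails. Kim et al. (2023) removed this constraint by adding a normal component to the empirical distribution. They proved that the resulting regularized ETEL (RETEL) has the same Bernstein–von Mises limit.

These methods are also used with one parameter per observation. Chaudhuri and Ghosh (2011) replaced the normal likelihood in the small area model of Fay and Herriot (1979) by an EL for the mean and variance of the pooled sampling errors. Porter et al. (2015) extended the construction to spatial models and reported sensitivity to the hyperpriors. Kim et al. (2023, Section 6.1) used it to compare RETEL, EL and ETEL, with a regularization estimated from the sampling errors themselves.

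In this model, two equations must carry all the information about $n$ area means, and none of the theorems above applies. Does the posterior learn the area means, and is the regularization still asymptotically harmless? To our knowledge, these questions have not been studied.

The nearest theory concerns EL and ETEL at fixed parameter values where the moment conditions fail (Schennach, 2007; Grendár and Judge, 2009). In that setting, Ghosh and Chaudhuri (2019) showed that the EL weights can degenerate. There the observations are given. Here the arguments of the pseudo-likelihood are latent, so the posterior can rearrange them. The failures we find also differ from the incidental parameter problem of Neyman and Scott (1948), since the area means are integrated against a correctly specified distribution.

Our contributions are the following:

1. We find the exact leading term of the log marginal likelihood of RETEL and show that its posterior condenses on a single area.
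2. We identify the effective likelihood of EL and the sharp threshold for collapse of its variance component.
3. We show that the EL and ETEL posteriors violate the variance condition from which they are built.
4. We give a correction that works for all of these methods.

The proofs use three classical ideas: the single large jump principle (Nagaev, 1969), the entropy method for conditional limit theorems (Csiszár, 1984), and the Gaussian test channel of rate distortion theory (Cover and Thomas, 2006, Chapter 10).

Section 2 sets out the model. Section 3 treats RETEL, and Section 4 treats EL and ETEL. Section 5 gives the correction, Section 6 revisits the median income analysis, and Section 7 discusses what remains open. Proofs are in the Supplementary Material.

## 2 Preliminaries

Let $Y_i$ be the direct estimate of the area mean $\theta_i$, and let $X$ be the matrix with rows $x_i^\top\in\mathbb R^d$. As in Kim et al. (2023), the sampling variances are set to $1$. Write $\widehat\beta$ for the least squares estimate and $r=Y-X\widehat\beta$ for its residuals. For a fixed $g_0>0$, the prior is

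$$\theta_i\mid\beta,\sigma^2\overset{\rm ind}{\sim}N(x_i^\top\beta,\sigma^2),\qquad \beta\mid\sigma^2\sim N\big(\widehat\beta,\,g_0\sigma^2(X^\top X)^{-1}\big).$$

The estimating functions are $g_i=(e_i,\,e_i^2-1)^\top$, where $e_i=Y_i-\theta_i$. Let $\bar g=(\bar g_1,\bar g_2)^\top$ be their mean and $S$ their sample covariance matrix, with divisor $n-1$.

The EL and ETEL ratios are $R=\prod_i nq_i$, where $q$ is a probability vector with $\sum_iq_ig_i=0$. EL chooses $q$ to maximize $R$, and ETEL chooses it to maximize entropy. Both ratios are zero if no such $q$ exists.

RETEL, as specified by Kim et al. (2023, Section 6.1), takes $\tau=\log n$ and lets $\lambda$ minimize

$$c_n(\lambda)=\sum_{i=1}^n\exp(\lambda^\top g_i)+\tau\exp\big(\lambda^\top\bar g+\tfrac12\lambda^\top S\lambda\big).$$

Put $p_i=\exp(\lambda^\top g_i)/c_n(\lambda)$ and $p_c=1-\sum_ip_i$. The reduced version $\mathrm{RETEL}_r$ has $R=\prod_i(n+\tau)p_i$. The full version $\mathrm{RETEL}_f$ multiplies this by $(n+\tau)p_c/\tau$.

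For each of the four methods, the posterior $\Pi$ is proportional to $R$ times the prior. The marginal likelihood $m_n(\sigma^2)$ is the prior mean of $R$ given $\sigma^2$.

**Condition 1.** The matrix $X$ has fixed rank $d$, and its hat matrix $H$ satisfies $\max_iH_{ii}=O(1/n)$.

**Condition 2.** $Y=X\beta_*+\xi$, where the $\xi_i$ are independent and identically distributed with mean $0$, variance $s^2=1+A>0$, and $E|\xi_1|^\alpha<\infty$ for some $\alpha>4$.

**Condition 3.** The prior of $\sigma^2$ is a probability distribution on $(0,B]$ with a positive continuous density, where $|A|<B<\infty$.

When the sampling variance is correctly specified, $A$ is the true variance component. Some results also assume normality.

**Condition 4.** $A>0$ and $Y_i=\theta_i^*+\varepsilon_i$, where the true area means $\theta_i^*\sim N(x_i^\top\beta_*,A)$ and the errors $\varepsilon_i\sim N(0,1)$ are all independent.

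Limits of functions of the data are in probability. We say that $U_n\to c$ *under the posterior* if $\Pi(|U_n-c|>\epsilon)\to0$ for every $\epsilon>0$. We say that the *area marginals approach* distributions $P_i$ if

$$\frac1n\sum_{i=1}^n\big\|\Pi(\theta_i\in\cdot)-P_i\big\|_{TV}\to0.$$

The benchmark is the Fay–Herriot posterior

$$N\big(x_i^\top\widehat\beta+wr_i,\;w\big),\qquad w=\frac{A}{1+A}.\tag{1}$$

Throughout, $\phi_\sigma$ is the $N(0,\sigma^2)$ density and $|\cdot|$ is the Euclidean norm.

## 3 Regularized Exponentially Tilted Empirical Likelihood

Under the prior, $\bar g_2$ is close to $A+\sigma^2$, so the variance condition is violated. Correcting this across all areas has a log prior cost of order $n$. RETEL offers a cheaper route, because $S$ depends on $\theta$. One residual of size $M$ raises $S_{22}$ to about $M^4/n$, and the auxiliary normal component can then absorb the violation. The relevant scale turns out to be

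$$a_n=\Big(\frac{8n^3}{3\log n}\Big)^{1/4}.$$

**Theorem 1.** *Assume Conditions 1–3 with $A>0$. For both versions of RETEL:*

*(i) For every $\sigma^2>0$, $\;a_n^{-1}\log m_n(\sigma^2)\to-(1+A/\sigma^2)^{1/2}$.*

*(ii) Under the posterior, $\sigma^2\to B$. The area marginals approach $N(x_i^\top\widehat\beta,B)$.*

*(iii) Under the posterior, the largest of the numbers $(\theta_i-x_i^\top\widehat\beta)^2/a_n$ tends to $\{B(A+B)\}^{1/2}$, and the second largest tends to $0$.*

Thus the direct estimates receive weight $0$ in place of $w$. The lengths of the credible intervals are set by the upper endpoint of the prior, whatever the value of $A$. If the prior has a positive density on all of $(0,\infty)$, the same bounds give $\Pi(\sigma^2\le K)\to0$ for every $K$.

## 4 Empirical Likelihood and Exponential Tilting

Without regularization, the prior and the pseudo-likelihood compete on the scale $n$. The outcome for EL involves the kernels

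$$h_b(e)=\frac1{1+b(e^2-1)},\qquad0<b<1,$$

which are proportional to Cauchy densities. Define

$$G(\sigma^2)=\min_{0<b<1}E\log(\phi_\sigma*h_b)(\xi_1).$$

The minimizer $b_\sigma$ exists and is unique, as shown in the proof.

**Theorem 2.** *Assume Conditions 1–4. For EL:*

*(i) For every $\sigma^2>0$, $\;n^{-1}\log m_n(\sigma^2)\to G(\sigma^2)$. Given $\sigma^2$, the area marginals approach the densities proportional to $\phi_\sigma(\theta_i-x_i^\top\widehat\beta)\,h_{b_\sigma}(Y_i-\theta_i)$.*

*(ii) If $A\le1$, then $\sigma^2\to0$ under the posterior. At any fixed level, the fraction of areas whose equal-tailed credible interval contains $\theta_i^*$ tends to $0$.*

*(iii) If $A>1$, then $\Pi(\sigma^2\le\epsilon)\to0$ for some $\epsilon>0$.*

EL therefore behaves as if the sampling errors were Cauchy, although it was built to impose unit variance. The collapse occurs exactly when $w\le1/2$, which is the range where borrowing strength matters most. The proof does not use $B<\infty$, so it also covers inverse gamma priors.

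The next result holds on both sides of the threshold and includes ETEL.

**Proposition 1.** *Assume Conditions 1–4, and let $v=\min(1+A,2)$. For EL and ETEL, and every $c<v^2\exp(1-v)$,*

$$\Pi\Big(\frac1n\sum_{i=1}^n(Y_i-\theta_i)^2\le c\Big)\to0.$$

At the true area means, this average tends to $1$. The constant $v^2\exp(1-v)$ exceeds $1$ for every $A>0$, and it is $4/\mathrm e\approx1.47$ for $A\ge1$. Both posteriors are thus inconsistent for the very quantity that their second estimating equation specifies.

## 5 Powers of the Pseudo-Likelihood

In each case above, the moment conditions are enforced too weakly relative to the prior. This suggests replacing $R$ by $R^\omega$ with $\omega$ large. Powers of a likelihood are familiar in generalized Bayesian inference (Bissiri et al., 2016). Here we let the power diverge.

**Theorem 3.** *Assume Conditions 1–3 with $A>0$, and form the posterior from $R^\omega$, where $\omega=n^\gamma$ and $0<\gamma<1$.*

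*(i) For EL and ETEL, $\sigma^2\to A$ under the posterior, and the area marginals approach (1). The same holds for both versions of RETEL if $\gamma>1/2$.*

*(ii) For RETEL with $\gamma<1/2$, the area marginals approach scale mixtures of normal distributions centered at $x_i^\top\widehat\beta$.*

Part (i) does not require normal data. The corrected posterior is centered at the best linear predictor and has its mean squared error as variance. Under Condition 4, the fraction of areas covered tends to the nominal level. The choice $\omega=n^{3/4}$ serves all four methods.

## 6 Application

In their analysis of median incomes, Kim et al. (2023) standardize the responses and set the sampling variance to $1$. The residual variance is then below the assumed sampling variance, which corresponds to $A<0$.

**Theorem 4.** *Assume Conditions 1–3 with $A<0$. For all four methods, $\sigma^2\to1-s^2$ under the posterior, and the area marginals approach $N(x_i^\top\widehat\beta,\,1-s^2)$.*

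The methods now agree, but the limit of $\sigma^2$ is the usual moment estimate $s^2-1$ with its sign reversed. A better regression fit produces wider intervals.

Table 6 of Kim et al. (2023) reports the average length of the 95% intervals and an average squared deviation (ASD). We read the latter as the mean of $(\widehat\theta_i-Y_i)^2$, where $\widehat\theta_i$ is the posterior median. Theorem 4 suggests that ASD is close to $s^2$, and hence that the length is close to $3.92(1-\mathrm{ASD})^{1/2}$.

**Table 1.** Reported and predicted average lengths for the median income data, $n=51$.

| Method | Reported ASD | Reported length | Predicted length |
|---|---|---|---|
| $\mathrm{RETEL}_f$ | 0.111 | 3.754 | 3.696 |
| $\mathrm{RETEL}_r$ | 0.109 | 3.781 | 3.700 |
| EL | 0.112 | 3.755 | 3.694 |
| ETEL | 0.115 | 3.729 | 3.688 |

The agreement is within about 2%, with no fitted constant. A posterior of the form (1) with intervals this long would have $w>0.9$, and hence ASD below $0.01$.

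That analysis uses the prior density $\sigma^{-2}$, which Condition 3 excludes. If $r$ has at least three distinct entries, RETEL is positive and continuous at $e=r$. Then $m_n(\sigma^2)$ stays bounded away from zero as $\sigma\downarrow0$, and the posterior is improper, as in the normal model (Hobert and Casella, 1996). Our comparison presumes that the reported chains stayed near the interior mode.

## 7 Discussion

The asymptotic equivalence of RETEL, EL and ETEL does not survive the passage to one latent parameter per observation. With a positive variance component, none of them reproduces the Fay–Herriot posterior, even for normal data. A regularization that depends on the latent parameters adds a further difficulty, since a single area can control it. A diverging power corrects both problems.

Several questions remain. For ETEL we have proved inconsistency but have not located a collapse threshold. Theorem 1 relies on the use of $S$ in the regularization and says nothing about a fixed auxiliary covariance. We have also assumed equal sampling variances. Finally, $a_n/n$ tends to zero slowly, and we have not determined how many areas are needed before condensation becomes visible.

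## Supplementary Material: Proofs

### S.1 Notation and lemmas

Put $u=\theta-X\widehat\beta$ and $\delta=X(\beta-\widehat\beta)$, so that $e=r-u$. Under the prior $\pi$,

$$u=\delta+\sigma z,\qquad z\sim N(0,I_n),\qquad|\delta|^2/(g_0\sigma^2)\sim\chi^2_d,$$

with $z$ independent of $(\sigma,\delta)$. This law does not depend on the data. We have $r^\top\delta=0$, and Condition 1 gives $\max_i|\delta_i|=O(n^{-1/2}|\delta|)$.

Let $N_n$ be the normalizing constant of the posterior. The notation $\widetilde O$ suppresses powers of $\log n$.

Since $E|r-\xi|^2=ds^2$, every subsequence has a further subsequence along which $|r-\xi|\le\log n$ eventually, almost surely. We may therefore fix the data and assume that the empirical law of the $r_i$ converges to the law of $\xi_1$, with

$$\frac1n\sum_i|r_i|^\alpha=O(1),\qquad\frac1n\sum_ir_i=\widetilde O(n^{-1/2}),\qquad s_n^2:=\frac{|r|^2}n\to s^2.$$

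For RETEL, define

$$q_i=\frac{p_i}{1-p_c},\qquad t=(\lambda^\top S\lambda)^{1/2},\qquad T=-\sum_i\log\{(n+\tau)p_i\}.$$

For EL and ETEL, put $p_c=t=0$ and $T=-\log R$. In all cases let $\kappa=-n^{-1}\sum_i\log(nq_i)\ge0$. Pinsker's inequality and the Cauchy–Schwarz inequality give

$$\sum_i|q_i-1/n|\le(2\kappa)^{1/2},\qquad|(S\lambda)_j|\le tS_{jj}^{1/2}.$$

We also use $S_{22}\le\sum_ie_i^4/(n-1)$.

**Lemma 1.** *For $n\ge3$ and $R>0$, all four methods satisfy $T\ge0$ and*

*(a) $-(1+1/n)T\le\log R\le-T+\log(n+1)$;*

*(b) $n\kappa+np_c\le T+\tau$;*

*(c) $t^2/2\le\log\min\{n+1,\,2(T+\tau)\}+T/n$;*

*(d) $(1-p_c)\sum_i(q_i-1/n)g_i+p_cS\lambda=-\bar g$;*

*(e) $\exp(-n\kappa)\le\exp(nb\rho)\prod_ih_b(e_i)$ for $0<b<1$, where $\rho=\sum_iq_i(e_i^2-1)$.*

*For RETEL and ETEL, also $T\le-n\lambda^\top\bar g$. For ETEL, $\lambda$ minimizes $c_n$ with $\tau=0$.*

*Proof.* For RETEL, direct substitution gives

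$$\frac Tn=\log\frac{c_n(\lambda)}{n+\tau}-\lambda^\top\bar g=\kappa-\log(1-p_c)-\log\Big(1+\frac\tau n\Big),\qquad\frac{(n+\tau)p_c}\tau=\exp\Big(\frac{t^2}2-\frac Tn\Big).\tag{S1}$$

Jensen's inequality gives $T\ge0$, and $c_n(\lambda)\le c_n(0)$ gives the last claim, also when $\tau=0$. Parts (a)–(c) follow from (S1), $p_c\le1$ and $1\le\tau\le n$. Part (d) is the equation $\nabla c_n(\lambda)=0$. For EL and ETEL, (a)–(d) are immediate. Part (e) is the arithmetic–geometric mean inequality for the numbers $nq_i/h_b(e_i)$, whose mean is $1+b\rho$. ∎

**Lemma 2.** *Suppose that $n^{-1}\sum_i|e_i|^\alpha=O(1)$ and that the empirical law of the $e_i$ converges to a law $\mu$ with a density.*

*(a) If $\mu$ is symmetric and $\int(e^2-1)h_b\,d\mu=0$ for some $b\in(0,1)$, then EL has $\log R=\sum_i\log h_b(e_i)+o(n)$.*

*(b) If $\mu=N(0,v)$ with $v>1$, then ETEL has $n^{-1}\log R\to-(v-1-\log v)/2$.*

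*(c) If $\bar g=\widetilde O(n^{-1/2})$, then $T=\widetilde O(1)$ for all four methods.*

*Proof.* (a) By duality, $-\log R=\max_\lambda\sum_i\log(1+\lambda^\top g_i)$. For $\lambda$ near $(0,b)$, the quantity $1+\lambda^\top g_i$ is comparable to $1+e_i^2$. The concave objective, divided by $n$, therefore converges locally uniformly to a strictly concave function. This function is stationary at $(0,b)$, so the maximizers and the maxima converge.

(b) Apply the same argument to $n^{-1}\sum_i\exp(\lambda^\top g_i)$ near $(0,-(1-1/v)/2)$, where the summands are bounded. This tilt carries $N(0,v)$ to $N(0,1)$. Hence $\kappa=\log\{n^{-1}\sum_i\exp(\lambda^\top g_i)\}-\lambda^\top\bar g$ tends to $(v-1-\log v)/2$.

(c) The matrix $n^{-1}\sum_ig_ig_i^\top$ has a positive definite limit, and $\max_i|g_i|=O(n^{2/\alpha})$. For a large constant $L$, on the sphere $|\lambda|=L\max(|\bar g|,n^{-1/2})$ we have $\max_i|\lambda^\top g_i|\to0$, and so

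$$c_n(\lambda)\ge c_n(0)+(n+\tau)\lambda^\top\bar g+\tfrac13\sum_i(\lambda^\top g_i)^2>c_n(0).$$

The minimizer lies inside the sphere, and $T\le-n\lambda^\top\bar g=\widetilde O(1)$. Taking $\tau=0$ covers ETEL. The EL ratio is at least the ETEL ratio. ∎

**Lemma 3.** *Let $1\le v<s^2$ and $w_n=1-v/s_n^2$. Under $\widetilde P_v$, let the $u_i$ be independent $N(w_nr_i,w_nv)$. Any events for $u$ whose $\widetilde P_v$-probability tends to $1$ have prior probability at least $(v/s^2)^{n/2}\exp\{-o(n)\}$.*

*Proof.* The set where $|\delta|\le1$ and $|\sigma^2-(s_n^2-v)|\le1/n$ has prior probability of order $1/n$. On it, the formula for the divergence between normal laws gives

$$D_{KL}\big(\widetilde P_v\,\|\,\pi(\cdot\mid\sigma,\delta)\big)=\tfrac n2\log(s_n^2/v)+O(1).$$

Now apply the inequality $\log P(E)\ge-\{D_{KL}(P'\|P)+\log2\}/P'(E)$. ∎

Under $\widetilde P_v$, the $e_i$ are independent $N(vr_i/s_n^2,w_nv)$, and $|e|^2/n$ has mean exactly $v$.

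**Lemma 4.** *Let $\Lambda$ be the posterior for a likelihood $\prod_if_n(e_i)$, with $f_n$ positive and bounded. Let $\Lambda_i$ be its law of $u_i$ given $(\sigma,\delta)$. Suppose that $d\Pi/d\Lambda\le\exp\{o(n)\}$ on events whose $\Pi$-probability tends to $1$. Then the $\Pi$-marginals of the $u_i$ approach $\int\Lambda_i\,d\Pi(\sigma,\delta)$.*

*Suppose also that $f_n\to f$ uniformly, with $f$ positive and continuous, and that $\sigma\to\sigma_*>0$ and $|\delta|^2/n\to0$ under $\Pi$. Then they approach the densities proportional to $\phi_{\sigma_*}(u_i)f(r_i-u_i)$.*

*Proof.* Conditioning $\Pi$ on the given events changes it by $o(1)$ in total variation and makes $D_{KL}(\Pi\|\Lambda)=o(n)$. Given $(\sigma,\delta)$, the measure $\Lambda$ is a product. The chain rule and superadditivity of the divergence give

$$\sum_i\int D_{KL}\big(\Pi(u_i\in\cdot\mid\sigma,\delta)\,\|\,\Lambda_i\big)\,d\Pi=o(n).$$

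Pinsker's and Jensen's inequalities give the first claim.

For the second, $\Lambda_i$ has density proportional to $\phi_\sigma(u_i-\delta_i)f_n(r_i-u_i)$. It converges in total variation, uniformly for bounded $r_i$, and the empirical laws of the $r_i$ are tight. ∎

### S.2 Theorem 1

Write $\Delta=A+\sigma^2$ and $J=\Delta^{1/2}/\sigma$. Note that $a_n^2=2n^{3/2}(\tfrac32\log n)^{-1/2}$.

*Lower bound in (i).* Fix $\sigma$ and put $M^2=\sigma^2Ja_n$. Consider the event on which $|\delta|\le1$, $\sigma z_1\in[M,M+1]$, and the other coordinates are typical. By typical we mean that

$$\frac1n\sum_{i\ge2}e_i=\widetilde O(n^{-1/2}),\qquad\frac1n\sum_{i\ge2}e_i^2\to1+\Delta,\qquad\sum_{i\ge2}e_i^4=O(n),$$

and that each of $[-2,-1]$ and $[1,2]$ contains a fraction of the $e_i$ bounded away from zero. This event has probability $\exp\{-(J/2+o(1))a_n\}$. By Lemma 1(a), it suffices to show that $T\le(J/2+o(1))a_n$ on it.

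On the event, $S_{11}\to1+\Delta$, $S_{22}\sim M^4/n$, and $S_{12}=O(1+M^3/n)=o(S_{22}^{1/2})$. Also $\bar g_1=\widetilde O(n^{-1/2})$ and $\bar g_2\to\Delta$. Therefore

$$\zeta:=(\bar g^\top S^{-1}\bar g)^{1/2}\sim\Delta n^{1/2}/M^2,\qquad T\le n\zeta t,\qquad t=\widetilde O(1).\tag{S2}$$

The last bound holds because Lemma 1(c) gives $t^2/2\le\log(n+1)+\zeta t$. It follows that $\lambda_1=\widetilde O(1)$ and that $\lambda_2$, $\kappa$ and $p_c$ are all $\widetilde O(n^{-1/4})$.

Put $y_i=\lambda^\top(g_i-\bar g)$. Then $\log(nq_i)=y_i-\kappa$, so $\sum_iq_iy_i\ge\kappa$. Taking the inner product of Lemma 1(d) with $\lambda$ gives

$$(1-p_c)\kappa+p_ct^2\le-\lambda^\top\bar g\le\zeta t.\tag{S3}$$

Thus $p_ct\le\zeta$. By (S1), also $np_c\le\tau\exp(t^2/2)$. If $t^2\le(\frac32-\epsilon)\log n$, the second bound is $o(a_n)$. Otherwise we use the first. Letting $\epsilon\downarrow0$ yields

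$$np_c\le(1+o(1))\frac{n\zeta}{(\frac32\log n)^{1/2}}=(1+o(1))\frac{\Delta a_n^2}{2M^2}=(J/2+o(1))a_n.$$

By (S1), it remains to show that $n\kappa=o(a_n)$. If $\lambda_2\ge0$, then (S3) gives $(1-p_c)\kappa\le|\lambda_1\bar g_1|=\widetilde O(n^{-1/2})$, which suffices. If $\lambda_2<0$, then

$$\kappa\le\sum_iq_iy_i=\lambda_1\sum_i(q_i-1/n)e_i+|\lambda_2|\sum_i(1/n-q_i)e_i^2.$$

The first sum on the right is $O(\zeta)$, by Lemma 1(d) and $p_ct\le\zeta$. Since $(1/n-q_i)_+\le1/n$, the second is at most

$$\frac{e_1^2}n+(2\kappa)^{1/4}\Big(\frac1n\sum_{i\ge2}e_i^4\Big)^{1/2}=\widetilde O(n^{-1/16}).$$

To bound $\lambda_1$, note that Pinsker's and Markov's inequalities give $|nq_i-1|\le n^{-1/16}$ for all but $o(n)$ indices. Choose two such indices with $e_i\in[1,2]$ and $e_j\in[-2,-1]$. The identity

$$\log(q_i/q_j)=(e_i-e_j)\{\lambda_1+\lambda_2(e_i+e_j)\}$$

gives $\lambda_1=\widetilde O(n^{-1/16})$. Hence $n\kappa=\widetilde O(n^{11/16})=o(a_n)$.

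*Upper bound in (i).* The following estimates are uniform over $0<\sigma^2\le B$, for any finite $B$. Let

$$Q=\sum_iz_i^2\,\mathbf 1\{|z_i|>\log n\},$$

and let $W$ be the largest term of this sum. The normal tail bound gives $E\exp(\eta Q/2)\to1$ for each $0<\eta<1$.

Fix a large $K$. Let $E_n$ be the event that $T$, $Q$ and $|\delta|^2$ are at most $Ka_n$, and that $|r-\sigma z|^2/n$ is within $n^{-1/10}$ of $s_n^2+\sigma^2$. The last requirement fails with probability at most $\exp(-cn^{4/5})$. By Lemma 1(a) and exponential tail bounds, the complement of $E_n$ contributes at most $\exp(-cKa_n)$ to $m_n(\sigma^2)$, where $c>0$ does not depend on $K$.

On $E_n$ we have $\bar g_2=\Delta+o(1)$ and $\kappa=\widetilde O(n^{-1/4})$. Write $e=e'+e''$, where $e_i''=-\sigma z_i\mathbf 1\{|z_i|>\log n\}$. Then

$$\sum_ie_i'^4=\widetilde O(n),\qquad|e''|^2=o(n),\qquad\sum_ie_i''^4\le\sigma^4QW.$$

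Consequently,

$$\sum_i(1/n-q_i)e_i^2\le2(2\kappa)^{1/4}\Big(\frac1n\sum_ie_i'^4\Big)^{1/2}+\frac{2|e''|^2}n=o(1).$$

The second coordinate of Lemma 1(d) now gives $\Delta-o(1)\le p_ctS_{22}^{1/2}$. By Lemma 1(b), Lemma 1(c) and Minkowski's inequality, the three factors satisfy

$$p_c\le\frac{T+\tau}n,\qquad t^2\le\big(\tfrac32+o(1)\big)\log n,\qquad(nS_{22})^{1/2}\le\sigma^2(QW)^{1/2}+o(a_n).$$

Since $\Delta\ge A>0$ and $T\le Ka_n$, we obtain

$$2T(QW)^{1/2}\ge(1-o(1))J^2a_n^2.\tag{S4}$$

As $W\le Q$, it follows that $T+\eta Q/2\ge(2\eta TQ)^{1/2}\ge(1-o(1))\eta^{1/2}Ja_n$. Therefore

$$m_n(\sigma^2)\le\exp(-cKa_n)+(n+1)\exp\{-(1-o(1))\eta^{1/2}Ja_n\}\,E\exp(\eta Q/2).\tag{S5}$$

Letting $K\to\infty$ and $\eta\uparrow1$ proves (i).

*Part (ii).* Let $J_B=(1+A/B)^{1/2}$. The lower bound and Fatou's lemma give $\log N_n\ge-(J_B+o(1))a_n$. Since $J$ is strictly decreasing in $\sigma^2$, (S5) shows that $\sigma^2\to B$. For large $K$ we also have $\Pi(E_n)\to1$, so $|\delta|^2/n\to0$. Finally, $d\Pi/d\pi\le(n+1)/N_n=\exp\{o(n)\}$, and Lemma 4 applies with $f_n=1$.

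*Part (iii).* Put $(\bar Q,\bar W)=(Q,W)/a_n$. On $E_n$, (S4) and $J\ge J_B$ give

$$\frac{T+Q/2}{a_n}\ge(1-o(1))\Big\{\frac{\bar Q}2+\frac{J_B^2}{2(\bar Q\bar W)^{1/2}}\Big\}.$$

On $0<\bar W\le\bar Q\le K$, the expression in braces attains its minimum $J_B$ only at $(J_B,J_B)$. Outside a neighborhood of that point it exceeds $J_B+c'$ for some $c'>0$.

Choose $\eta$ with $(1-\eta)K\le c'$. As in (S5), this outer region contributes at most $\exp\{-(J_B+c'/2-o(1))a_n\}=o(N_n)$. Thus $\bar Q\to J_B$ and $\bar W\to J_B$ under the posterior, and so $Q-W=o(a_n)$. Since $\sigma^2\to B$ and $\max_i|\delta_i|\to0$, part (iii) follows. ∎

### S.3 Theorem 2

Let $F(b,\sigma^2)=E\log(\phi_\sigma*h_b)(\xi_1)$, with $\phi_0*h_b=h_b$. Log-convexity of $h_b(e)$ in $b$ makes $F$ strictly convex in $b$. Its derivative at $b=0$ is $-(A+\sigma^2)<0$. As $b\uparrow1$, we have $\int_{-1}^1h_b\to\infty$. Hence $F\to\infty$ if $\sigma>0$, and $\partial_bF\to\infty$ if $\sigma=0$. There is thus a unique minimizer $b_\sigma\in(0,1)$ for every $\sigma\ge0$.

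The first-order condition is

$$\int(e^2-1)h_{b_\sigma}(e)\,d\mu_\sigma(e)=0.\tag{S6}$$

Here $\mu_\sigma$ is the law of $\xi_1-U$, where $U$ given $\xi_1$ has density proportional to $\phi_\sigma(u)h_{b_\sigma}(\xi_1-u)$, and $U=0$ if $\sigma=0$. This law is symmetric.

*Part (i).* Write $h=h_{b_\sigma}$ and $\ell=\log(\phi_\sigma*h)$. Lemma 1(e) gives $R\le\prod_ih(e_i)$. Given $\delta$, this product has prior mean $\exp\{\sum_i\ell(r_i-\delta_i)\}$.

The function $\ell$ is Lipschitz, even, and decreasing on $[0,\infty)$. Hence $E\ell(\xi_1-a)\le E\ell(\xi_1)=G(\sigma^2)$ for all $a$. The $d$-dimensional ball $|\delta|^2\le Kn$ has an $\epsilon n^{1/2}$-net whose size does not depend on $n$. Chebyshev's inequality on the net and the Lipschitz bound give

$$\sup_{|\delta|^2\le Kn}\frac1n\sum_i\ell(r_i-\delta_i)\le G(\sigma^2)+o_P(1).$$

The region $|\delta|^2>Kn$ is negligible for large $K$, since $h$ is bounded. This proves the upper bound.

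For the lower bound, let $\Lambda$ be the posterior for $\prod_ih(e_i)$ given $\sigma$, and take $|\delta|\le1$. Under $\Lambda$ given $\delta$, the $u_i$ are independent. Their moments are uniformly bounded, because $\log h$ is Lipschitz. By the law of large numbers, the empirical law of the $e_i$ converges to $\mu_\sigma$. By (S6) and Lemma 2(a), $R=\exp\{o(n)\}\prod_ih(e_i)$ with probability tending to $1$. Thus $\log m_n(\sigma^2)\ge nG(\sigma^2)-o(n)$.

The two bounds give $d\Pi/d\Lambda\le\exp\{o(n)\}$. They also give $|\delta|^2/n\to0$, since $|\delta|^2\ge\epsilon n$ has exponentially small prior probability. Lemma 4 completes the proof of (i).

*An identity at $\sigma=0$.* From now on let $b=b_0$ and $h=h_b$. For scalar $u$, define

$$D(u)=E\,\frac{h(\xi_1-u)}{h(\xi_1)},\qquad k_j=\frac{E\{\xi_1^{2j}h(\xi_1)\}}{E\xi_1^{2j}}.$$

The function $D$ plays the role of the gradient function for mixture likelihoods (Lindsay, 1983). By (S6) and the identity $\{1+b(e^2-1)\}h(e)=1$, we have $k_0=1$ and $k_1=1/s^2$.

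Substituting $e=\xi_1-u$ and using the symmetry of $h\phi_s$, we obtain, with $\nu=u^2/(2s^2)$,

$$\begin{aligned}D(u)-1&=bu\int(2e+u)\,h(e)\,\phi_s(e+u)\,de\\&=bu\exp(-\nu)\int\big\{u\cosh(eu/s^2)-2e\sinh(eu/s^2)\big\}h(e)\phi_s(e)\,de\\&=bu^2\exp(-\nu)\sum_{j\ge0}\frac{\nu^j}{j!}\,(k_j-2k_{j+1}).\end{aligned}\tag{S7}$$

Writing $h(e)=\int_0^\infty\exp\{-y(1-b+be^2)\}\,dy$ gives

$$k_j=\int_0^\infty\exp\{-y(1-b)\}\,(1+2ybs^2)^{-j-1/2}\,dy.$$

The sequence $k_j$ is therefore strictly log-convex, and $k_{j+1}/k_j>k_1/k_0=1/s^2$ for $j\ge1$. If $s^2\le2$, (S7) shows that $D(u)<1$ for all $u\ne0$. Moreover, $D$ is continuous and vanishes at infinity, by dominated convergence.

The function $F$ is continuously differentiable on $(0,1)\times[0,\infty)$, by the heat equation and the boundedness of $h_b''/h_b$. Convexity gives $b_\sigma\to b_0$ as $\sigma\downarrow0$. Hence $G$ is continuous at $0$, and its right derivative there is

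$$G'(0)=\partial_{\sigma^2}F(b_0,0)=\tfrac12D''(0)=b\,(1-2/s^2).\tag{S8}$$

*Part (ii).* The lower bound in (i), Fatou's lemma and continuity give $\log N_n\ge nG(0)-o(n)$. For the numerator, treat the data as random. Since $\log h$ is Lipschitz and $|r-\xi|=O_P(1)$, any nonrandom set $\mathcal A$ of values of $(\sigma,\delta,u)$ satisfies

$$\Pi(\mathcal A)\le\exp\{o_P(n)\}\int_{\mathcal A}\prod_i\frac{h(\xi_i-u_i)}{h(\xi_i)}\,d\pi.$$

The integral has expectation $\int_{\mathcal A}\prod_iD(u_i)\,d\pi$. This is exponentially small for two choices of $\mathcal A$:

- the set $\sigma^2>\epsilon$, on which $(\phi_\sigma*D)(\delta_i)$ is uniformly bounded below $1$;
- the set where at least $\epsilon n$ of the $|u_i|$ exceed $\epsilon$, because $\sup_{|u|>\epsilon}D(u)<1$.

By Markov's inequality, both sets have vanishing posterior probability. The first gives $\sigma^2\to0$.

The second gives $n^{-1}\sum_i\Pi(|u_i|>\epsilon)\to0$ for every $\epsilon$. All but $o_P(n)$ of the credible intervals therefore lie within $\epsilon$ of $x_i^\top\widehat\beta$. The fraction of areas with $|\theta_i^*-x_i^\top\widehat\beta|\le\epsilon$ tends to $\mathrm{pr}\{|N(0,A)|\le\epsilon\}$, which is arbitrarily small.

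*Part (iii).* By (S8), $G'(0)>0$. The lower bound in (i) and Fatou's lemma give $\log N_n\ge n\{G(0)+c\}$ for some $c>0$ and all large $n$.

If $L$ is the Lipschitz constant of $\log h$, then $R\le\exp\{nG(0)+o(n)+Ln^{1/2}|u|\}$. Given $\sigma$, the prior law of $|u|$ is stochastically smaller than that of $\sigma(1+g_0)^{1/2}\chi_n$. For small $\epsilon$, the region $\sigma^2\le\epsilon$ thus contributes at most $\exp[n\{G(0)+C\epsilon^{1/2}+o(1)\}]$, where $C$ is a constant. Choose $\epsilon$ with $C\epsilon^{1/2}<c$. ∎

### S.4 Proposition 1

We may assume $c>0$. Markov's inequality, a normal integral and $|r-\delta|\ge|r|$ give

$$\pi(|e|^2\le cn\mid\sigma,\delta)\le\Big[\frac c{c+\sigma^2}\exp\Big(1-\frac{s_n^2}{c+\sigma^2}\Big)\Big]^{n/2}\le\Big(\frac c{s_n^2}\Big)^{n/2}.$$

Let $1<v'<s^2$. Under $\widetilde P_{v'}$, the empirical law of the $e_i$ converges to $N(0,v')$. For ETEL, Lemmas 2(b) and 3 give

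$$\frac2n\log N_n\ge\log(v'/s^2)-(v'-1-\log v')-o(1).$$

The same bound holds for EL, whose ratio is larger. Since $R\le1$,

$$\Pi(|e|^2\le cn)\le\Big\{\frac{c+o(1)}{v'^2\exp(1-v')}\Big\}^{n/2}.$$

Taking $v'$ close to $v$ proves the result. ∎

### S.5 Theorem 3

*Part (i).* Under $\widetilde P_1$, the hypotheses of Lemma 2(c) hold with probability tending to $1$, and then $\omega T=o(n)$. Lemma 3 gives

$$n^{-1}\log N_n\ge-\log s-o(1).\tag{S9}$$

Let $E_n$ be the event that $\omega T$, $|e|^2$ and $|\delta|^2$ are all at most $Kn$. By (S9), Lemma 1(a) and normal tail bounds, $\Pi(E_n)\to1$ for large $K$.

For EL and ETEL, $\rho=0$. For RETEL, Lemma 1(d) and $\bar g_2\ge-1$ give $(1-p_c)\rho\le p_c(1+tS_{22}^{1/2})$. On $E_n$ we have $p_c=O(n^{-\gamma})$, $t=\widetilde O(1)$ and $S_{22}=O(n)$. Thus $\rho\le o(1)$ when $\gamma>1/2$.

In all cases, Lemma 1(a), (b) and (e), with $b=1/(2\omega)$, show that on $E_n$

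$$R^\omega\le\exp\{o(n)\}\prod_if_n(e_i),\qquad f_n(e)=\Big(1+\frac{e^2-1}{2\omega}\Big)^{-\omega}.$$

The $f_n$ converge uniformly to $f(e)=\exp\{(1-e^2)/2\}$. Hence, for each fixed $L$, uniformly in $y$ and $\sigma^2\le B$,

$$2\log(\phi_\sigma*f_n)(y)\le1-\log(1+\sigma^2)-\frac{\min(y^2,L)}{1+\sigma^2}+o(1).$$

When $|\delta|^2\le Kn$, the $\delta_i$ are bounded. The numbers $(r_i-\delta_i)^2$ are then uniformly integrable, with mean $s_n^2+|\delta|^2/n$. Letting $L\to\infty$ gives

$$\frac2n\sum_i\log(\phi_\sigma*f_n)(r_i-\delta_i)\le1-\log(1+\sigma^2)-\frac{s^2+|\delta|^2/n}{1+\sigma^2}+o(1).$$

Apart from the error term, the right side has maximum $-2\log s$, attained only at $\sigma^2=A$ and $\delta=0$. Comparison with (S9) shows that $\sigma^2\to A$ and $|\delta|^2/n\to0$ under the posterior.

Let $\Lambda$ be the posterior for $\prod_if_n(e_i)$. Since the $f_n$ are uniformly bounded, the region $|\delta|^2>Kn$ is negligible for its normalizing constant, which is therefore at most $\exp\{-n\log s+o(n)\}$. Thus $d\Pi/d\Lambda\le\exp\{o(n)\}$ on $E_n$, and Lemma 4 gives (1).

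*Part (ii).* Use the event from the lower bound of Theorem 1, now with $M^2=n^{3/4+\gamma/2}=o(n)$. The derivation of (S2) is unchanged and gives $\omega T=\widetilde O(n^{3/4+\gamma/2})=o(n)$. The event has prior probability $\exp\{-o(n)\}$, so Fatou's lemma gives $\log N_n\ge-o(n)$. Hence $d\Pi/d\pi\le\exp\{o(n)\}$.

It follows that $|\delta|^2/(n\sigma^2)\to0$, and so $\max_i|\delta_i|/\sigma\to0$, under the posterior. The first claim of Lemma 4, with $f_n=1$, finishes the proof. ∎

### S.6 Theorem 4

Suppose that $|\delta|\le1$ and $|\sigma^2-(1-s_n^2)|\le n^{-1/2}$. The hypotheses of Lemma 2(c) then hold with conditional prior probability tending to $1$. Hence $\log N_n\ge-\widetilde O(1)$ and $d\Pi/d\pi\le\exp\{\widetilde O(1)\}$.

Choose $c>0$ with $c/2+2/\alpha<1/2$. By Lemma 1(a) and normal tail bounds, with posterior probability tending to $1$,

$$T\le n^c,\qquad|\delta|^2\le n^c,\qquad\max_i|z_i|\le n^{1/\alpha},\qquad\bar g_2=A+\sigma^2+o(1).$$

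On this event, $\max_ie_i^2=O(n^{2/\alpha})$. Lemma 1(b)–(d) give

$$|\bar g_2|\le\{(2\kappa)^{1/2}+2p_ct\}\max_ie_i^2=O\big(n^{(c-1)/2+2/\alpha}\big)\to0.$$

Thus $\sigma^2\to-A=1-s^2$ under the posterior. Lemma 4 with $f_n=1$ gives the area marginals. ∎
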